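\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[utf8]{inputenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand\R{{\mathbb R}}
\newcommand\E{{\mathbb E}}
\newcommand\PP{{\mathbb P}}
\newcommand\W{\mathrm{W}}
\newcommand\LL{\mathrm{L}}
\newcommand\cA{\mathcal{A}}
\newcommand\cE{\mathcal{E}}
\newcommand\cM{\mathcal{M}}
\newcommand\cR{\mathcal{R}}
\newcommand\cT{\mathcal{T}}
\newcommand\hn{\widehat{\nabla}}
\newcommand\one{\mathbf{1}}
\newcommand\eps{\varepsilon}

\begin{document}

\begin{center}
\textbf{\LARGE On the $\LL^p$ cost of quadratic optimal matching:\\[2mm]
a nonlinear Riesz transform inequality\\[2mm] for log-concave measures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 6mm

\begin{abstract}
Let $1<p<\infty$ and let $\mu$ be a log-concave probability measure on $\R^d$. We prove that if $(Y,Y')$ is an optimal coupling for the quadratic cost of two probability measures $\nu,\nu'$ with finite $p$-th moments, then
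$$
\big(\E\,|Y-Y'|^p\big)^{1/p}\,\le\,C_p\,\big[\W_p(\nu,\mu)+\W_p(\nu',\mu)\big],
$$
where $\W_p$ is the Kantorovich metric and $C_p$ depends only on $p$. In particular, the Brenier map from a log-concave measure to any such target is optimal for $\W_p$ up to a dimension-free factor. The same is true, in expectation, of the least squares matching between two independent log-concave samples. The inequality fails for $p=1$ and $p=\infty$ when $d\ge2$. The proof relies on heat kernel regularization at a variable time and on weighted Riesz transform bounds.
\end{abstract}

\section{Introduction and main results}\label{sec.1}

For $p\ge1$, the Kantorovich distance between probability measures $\nu,\nu'$ on $\R^d$ with finite $p$-th moments is
$$
\W_p(\nu,\nu')\,=\,\inf\,{\|Y-Y'\|}_p,\qquad {\|Y-Y'\|}_p=\big(\E\,|Y-Y'|^p\big)^{1/p},
$$
the infimum running over pairs of random vectors with laws $\nu$ and $\nu'$ (cf.~\cite{V09}). Let $X_1,\ldots,X_n$, $Y_1,\ldots,Y_n$ be independent with law $\mu$, and let $\mu_n$ and $\nu_n$ be the empirical measures of the two samples. The optimal matching problem concerns
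\begin{equation}\label{eq.matching}
\W_p^p(\mu_n,\nu_n)\,=\,\min_\sigma\,\frac1n\sum_{i=1}^n|X_i-Y_{\sigma(i)}|^p,
\end{equation}
where $\sigma$ ranges over the permutations of $\{1,\ldots,n\}$. Every exponent has its own minimizer. The one for $p=2$ is distinguished, since it is given by the subdifferential of a convex function. We ask how this particular matching performs for the other exponents.

Below, $A\lesssim B$ means that $A\le CB$ where $C$ depends only on $p$. Any further dependence, in particular on the dimension, is shown by a subscript. We write $A\approx B$ for the two-sided bound.

The order of \eqref{eq.matching} is known in the two basic models. If $\mu$ is uniform on $[0,1]^d$, then for all $1\le p<\infty$,
\begin{equation}\label{eq.uniform}
\E\big(\W_p^p(\mu_n,\nu_n)\big)\,\approx_d\,
\begin{cases}\big(\frac{\log n}{n}\big)^{p/2}&\text{if }d=2,\\ n^{-p/d}&\text{if }d\ge3\end{cases}
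\end{equation}
(see \cite{AKT84,T14,L17}). If $\mu$ is the standard Gaussian measure, Ledoux and Zhu \cite{LZ21} proved that the rate is again $n^{-p/d}$ for $d\ge3$ and $1\le p<d$, using the pde approach of Ambrosio, Stra and Trevisan \cite{AST19}. In the plane the Gaussian rate is $(\frac{\log n}{n})^{p/2}$ for $p<2$, and $\frac{(\log n)^2}{n}$ for $p=2$ \cite{L17,T18}. The remaining Gaussian rates were found by Caglioti, Goldman, Pieroni and Trevisan \cite{CGPT24}.

These results do not give the $p$-cost of the quadratic minimizer. For $p>2$, a bound on the sum of the squared lengths leaves room for a few long edges. For $p<2$, Jensen's inequality may lose a factor, as it does for planar Gaussian samples.

The quadratic minimizer itself has mostly been studied in compact settings. There is a deterministic $\LL^\infty$ bound \cite{BJR07}, which involves the power $\frac{2}{d+2}$ of $\W_2$. There are also quantitative comparisons of the optimal coupling with the solution of a Poisson equation \cite{AGT19,GHO21,CM24}, with constants depending on the dimension and on the domain. A transfer of bounds from one exponent to another has been conjectured for uniform samples in \cite{DMT26}.

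We show that, for the quadratic minimizer, the transfer follows from a deterministic inequality which holds uniformly in the dimension. Call a coupling $(Y,Y')$ \emph{cyclically monotone} if $Y'\in\partial\varphi(Y)$ almost surely for some lower semicontinuous convex function $\varphi$. When second moments are finite, these are exactly the optimal couplings for $\W_2$.

\begin{theorem}\label{thm.main}
For every $1<p<\infty$ there is a constant $C_p$, depending only on $p$, with the following property. Let $\mu$ be a log-concave probability measure on $\R^d$, $d\ge1$, and let $\nu,\nu'$ be probability measures on $\R^d$ with finite $p$-th moments. Then every cyclically monotone coupling $(Y,Y')$ of $\nu$ and $\nu'$ satisfies
$$
{\|Y-Y'\|}_p\,\le\,C_p\,\big[\W_p(\nu,\mu)+\W_p(\nu',\mu)\big].
$$
\end{theorem}

No regularity is required of $\nu$ and $\nu'$, and the right-hand side need not be small. Taking one of the two measures equal to $\mu$ gives a statement on the Brenier map \cite{B91,M95}.

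\begin{theorem}\label{thm.brenier}
Let $1<p<\infty$, let $\mu$ have a log-concave density on $\R^d$, and let $\nu$ have a finite $p$-th moment. If $\nabla\varphi$ is the gradient of a convex function which maps $\mu$ to $\nu$, then
$$
\W_p(\mu,\nu)\,\le\,\bigg(\int_{\R^d}|\nabla\varphi(x)-x|^p\,d\mu(x)\bigg)^{1/p}\le\,C_p\,\W_p(\mu,\nu).
$$
\end{theorem}

When $\nu$ is infinitesimally close to $\mu$, this says that the projection of vector fields onto gradients is bounded in $\LL^p(\mu)$. That is a form of the Riesz transform inequalities of Meyer \cite{M84} and Bakry \cite{B87}, and Theorem~\ref{thm.brenier} is their analogue for the Monge--Amp\`ere equation. We are not aware of an earlier such statement, even for the cube in a fixed dimension $d\ge2$.

By convexity, $\E(\W_p^p(\mu_n,\mu))\le\E(\W_p^p(\mu_n,\nu_n))$. Theorem~\ref{thm.main} applied to $\mu_n$ and $\nu_n$ therefore answers the initial question.

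\begin{theorem}\label{thm.matching}
Let $X_1,\ldots,X_n,Y_1,\ldots,Y_n$ be independent with a common log-concave law on $\R^d$, and let $\sigma$ minimize $\sum_{i=1}^n|X_i-Y_{\sigma(i)}|^2$. Then, for all $n,d\ge1$ and $1<p<\infty$,
$$
\E\bigg(\frac1n\sum_{i=1}^n|X_i-Y_{\sigma(i)}|^p\bigg)\,\le\,(2C_p)^p\;\E\big(\W_p^p(\mu_n,\nu_n)\big).
$$
\end{theorem}

Thus the least squares matching attains at once, for all $1<p<\infty$, the rates \eqref{eq.uniform} and the Gaussian rates recalled above. We make no attempt to optimize $C_p$.

The proof starts from two ingredients of \cite{LZ21}, the Riesz transform and a regularization time depending on the position. Here this time is chosen from the unknown transport. We construct a slowly varying radius $\rho$ which dominates the displacement outside a small event, and we estimate the quadratic cost with the weight $\rho^{p-2}$. The part of the Kantorovich potential at scales below a large multiple of $\rho$ cancels, because the weight is almost constant there. At larger scales the problem is linear, and weighted Riesz transform bounds apply. The $\LL^p$ norm of $\rho$ deteriorates as $\rho$ is made flatter, but the constants in the weighted bounds do not, and this closes the argument.

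Linearization above a random scale is the principle of \cite{GHO21}, and a Lipschitz minimal radius is used in stochastic homogenization \cite{GNO20}. Those arguments rely on volume doubling, which is replaced here by semigroup estimates. Other borrowed tools are credited where they occur.

Section~\ref{sec.2} gathers facts on the heat semigroup, and Section~\ref{sec.3} proves the weighted bounds. Section~\ref{sec.4} studies regularization at a variable time. In Section~\ref{sec.5}, Theorem~\ref{thm.main} is reduced to a statement on couplings of $\mu$ with itself, which is proved in Section~\ref{sec.6}. Section~\ref{sec.7} discusses the endpoints and the role of log-concavity.

\section{Properties of the heat semigroup}\label{sec.2}

Fix $1<p<\infty$, with conjugate exponent $p'$. Fix also $a$ and $b>1$, depending only on $p$, such that
\begin{equation}\label{eq.ab}
\max(1,|p-2|)<a<p,\qquad b^2<\min(p,p'),\qquad |p-2|<a\Big(\frac2b-1\Big).
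\end{equation}

The right-hand side in Theorem~\ref{thm.main} is continuous in $\mu$ for $\W_p$. We may therefore restrict $\mu$ to a large ball, convolve it with a Gaussian of small variance, multiply it by $e^{-s|x|^2}$ with $s$ small, and normalize. So we assume that $d\mu=e^{-V}dx$, where $V$ is smooth and uniformly convex, with bounded derivatives of order two and higher. Only $\nabla^2V\ge0$ will enter the constants.

Let $\LL=\Delta-\nabla V\cdot\nabla$, $P_t=e^{t\LL}$ and $\mathrm{div}_\mu F=\mathrm{div}F-\nabla V\cdot F$. Let $Z^x$ be the diffusion with generator $\LL$ started at $x$. Two copies driven by the same Brownian motion satisfy $|Z_t^x-Z_t^y|\le|x-y|$. We use the gradient bound and Wang's Harnack inequality (cf.~\cite{BGL14}): for $f\ge0$ and $q>1$,
\begin{equation}\label{eq.harnack}
|\nabla P_th|\le P_t|\nabla h|,\qquad
P_tf(y)\,\le\,\big(P_tf^q(x)\big)^{1/q}\exp\Big(\frac{|x-y|^2}{4(q-1)t}\Big).
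\end{equation}
Integrating along the segment $[x,y]$ gives, with $C=C(p)$,
\begin{equation}\label{eq.segment}
|P_th(y)-P_th(x)|\,\le\,|x-y|\,e^{C|x-y|^2/t}\big(P_t|\nabla h|^b(x)\big)^{1/b}.
\end{equation}
Bismut's formula and H\"older's inequality give $|\nabla P_tf|\lesssim_q t^{-1/2}(P_tf^q)^{1/q}$. Using this and \eqref{eq.harnack}, both with $q=\sqrt b$,
\begin{equation}\label{eq.increment}
|P_tf(y)-P_tf(x)|\,\lesssim\,\frac{|x-y|}{\sqrt t}\,\big(P_tf^b(x)\big)^{1/b}\qquad\text{if }|x-y|\le\sqrt t .
\end{equation}

Let $\cR=\nabla(-\LL)^{-1/2}$ be the Riesz transform, set to zero on constants. Then $(-\LL)^{1/2}h=\cR^*\nabla h$, and $\cR\cR^*$ is the orthogonal projection onto gradients in $\LL^2(\mu)$. Call $h\in\mathrm H^1(\mu)$ \emph{admissible} if $|\nabla h|\in\LL^q(\mu)$ for all $q<\infty$. For such $h$, set
$$
g_h\,=\,M_b\big(|\nabla h|+|\cR^*\nabla h|\big),\qquad\text{where}\quad M_qf=\sup_{t>0}\big(P_t|f|^q\big)^{1/q}.
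$$
Then $|\nabla h|\le g_h$ almost everywhere, and $g_h$ has all moments by Proposition~\ref{prop.weighted} below. This justifies the integrations by parts performed later. By the spectral theorem,
$$
h-P_th\,=\,\frac1{\sqrt\pi}\int_0^\infty\Big(\frac1{\sqrt u}-\frac{\one_{\{u>t\}}}{\sqrt{u-t}}\Big)P_u(-\LL)^{1/2}h\,du,
$$
and the absolute value of the kernel integrates to $4\sqrt{t/\pi}$. Hence, for $x,y$ outside a null set and all $t>0$,
\begin{equation}\label{eq.lusin}
|h-P_th|(x)\le3\sqrt t\,g_h(x),\qquad |h(x)-h(y)|\lesssim|x-y|\,\big[g_h(x)+g_h(y)\big].
\end{equation}
The second bound follows from the first one and \eqref{eq.segment} with $t=|x-y|^2$. This argument is due to Ambrosio, Bru\'e and Trevisan \cite{ABT18}.

Finally, let $Q_y=e^{-y\sqrt{-\LL}}$ be the Poisson semigroup, and let $\vec Q_y$ be the Poisson semigroup of $\LL-\nabla^2V$ acting on vector fields. Recall from \cite{B87} that $\nabla Q_y=\vec Q_y\nabla$ and $|\vec Q_yF|\le Q_y|F|$.

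\section{Weighted Riesz transform bounds}\label{sec.3}

We need a class of weights large enough to majorize any function, with dimension-free constants. It is defined through a maximal operator on path space.

Let $Z$ be the stationary diffusion and let $T>0$. With a function or a vector field $f$ we associate a process ${(f_t)}_{0\le t\le\zeta}$ in one of two ways.
\begin{itemize}
\item In the \emph{heat model}, $\zeta=T$ and $f_t=P_{T-t}|f|(Z_t)$.
\item In the \emph{Poisson model}, $B$ is an independent real Brownian motion with generator $\partial_y^2$ started at $T$, $\zeta$ is its hitting time of $0$, and $f_t=Q_{B_t}|f|(Z_t)$.
\end{itemize}
In both models $Z_\zeta$ has law $\mu$, and $f_t=\E(|f|(Z_\zeta)\,|\,\mathcal F_t)$ is a continuous martingale. Put $f_t^*=\sup_{s\le t}f_s$ and $f^*=f^*_\zeta$. By reversibility, $\E(f^*\,|\,Z_\zeta=x)$ equals respectively
$$
\E\Big(\sup_{t\le T}P_t|f|(Z^x_t)\Big)\qquad\text{and}\qquad\E\Big(\sup_{t\le\zeta}Q_{B_t}|f|(Z^x_{\zeta-t})\Big).
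$$
Both quantities increase with $T$. Let $\cM f(x)$ be their supremum over $T$ and over the two models. For $\rho\ge0$, set
$$
\cT\rho\,=\,\big(\cM(\rho^a)\big)^{1/a}.
$$
The operator $\cT$ is sublinear by Minkowski's inequality, and bounded on $\LL^p(\mu)$ by Doob's inequality since $a<p$. It does not increase Lipschitz constants. Indeed, by $|Z_t^x-Z_t^y|\le|x-y|$ and Minkowski's inequality, this holds for $\rho\mapsto(P_t\rho^a)^{1/a}$ and $\rho\mapsto(Q_y\rho^a)^{1/a}$, and then in the same way for $\cT$.

\begin{proposition}\label{prop.weighted}
The operators $\cR$, $\cR^*$ and $M_b$ are bounded on $\LL^q(\mu)$ for $b<q<\infty$, with norms depending only on $p$ and $q$. If $\rho>0$ is Lipschitz and $\cT\rho\lesssim\rho$, they are also bounded on $\LL^2(\rho^\beta\mu)$ for $\beta=\pm(p-2)$, with norms depending only on $p$.
\end{proposition}

The unweighted statement is due to Bakry \cite{B87} and Stein \cite{S70}. The proof combines the usual arguments for $A_1$ weights (cf.~\cite{GR85}) with a stopping time domination close to that of \cite{DDP18}.

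\begin{proof}
In either model, let $H_t=((\rho^a)^*_t)^{1/a}$ and $H=H_\zeta$. For $0\le s<a$ and any stopping time $\sigma\le\zeta$,
\begin{equation}\label{eq.A1}
H\ge\rho(Z_\zeta),\qquad\E(H^s\,|\,Z_\zeta)\lesssim\rho(Z_\zeta)^s,\qquad\E(H^s\,|\,\mathcal F_\sigma)\lesssim_sH_\sigma^s .
\end{equation}
The second bound comes from the hypothesis and Jensen's inequality. The third holds because $\PP(H>\lambda\,|\,\mathcal F_\sigma)\le(H_\sigma/\lambda)^a$. We claim that
\begin{equation}\label{eq.doob}
\E\big((f^*)^rH^\beta\big)\,\lesssim_{r,\beta}\int|f|^r\rho^\beta d\mu\qquad\text{if }r>1\text{ and }-a(r-1)<\beta<a .
\end{equation}
If $\beta\ge0$, let $\sigma$ be the first time $f_t\ge\lambda$, with $\sigma=\zeta$ if there is none. By \eqref{eq.A1},
$$
\lambda\,\E(H^\beta;f^*\ge\lambda)\,\lesssim_\beta\,\E(f_\sigma H_\sigma^\beta)\,\le\,\E\big(|f|(Z_\zeta)H^\beta\big)\,\lesssim\int|f|\rho^\beta d\mu,
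$$
and Marcinkiewicz interpolation with the $\LL^\infty$ bound gives \eqref{eq.doob}. If $\beta<0$, choose $c\in(1,r)$ whose conjugate exponent satisfies $|\beta|c'/r<a$. By H\"older's inequality and \eqref{eq.A1},
$$
f_t\,\lesssim_{r,\beta}\,\E\big(|f|^c(Z_\zeta)H^{\beta c/r}\,\big|\,\mathcal F_t\big)^{1/c}\,H^{|\beta|/r}.
$$
Doob's inequality in $\LL^{r/c}$ and $H^\beta\le\rho(Z_\zeta)^\beta$ then give \eqref{eq.doob}.

In the heat model, $P_{2t}|f|(x)\le\E(f^*\,|\,Z_\zeta=x)$ for all $t\le T$. In the range of \eqref{eq.doob} we also have
$$
\E(f^*\,|\,Z_\zeta)^r\,\rho(Z_\zeta)^\beta\,\lesssim_r\,\E\big((f^*)^rH^\beta\,\big|\,Z_\zeta\big).
$$
This follows from \eqref{eq.A1}, by Jensen's inequality if $\beta\ge0$ and by H\"older's inequality if $\beta<0$. Letting $T\to\infty$, we see that $M_1$ is bounded on $\LL^r(\rho^\beta\mu)$. The choice $r=2/b$, allowed by \eqref{eq.ab}, gives the weighted bound for $M_b$. The choice $\rho=1$, $r=q/b$ gives the unweighted one.

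Now let $f$ be a function and $F$ a vector field, both smooth and compactly supported. Put $\phi(x,y)=Q_yf(x)$ and $\vec\phi(x,y)=\vec Q_yF(x)$. By the spectral theorem,
$$
\int\cR f\cdot F\,d\mu\,=\,-4\int_0^\infty\!\!\int\nabla\phi\cdot\partial_y\vec\phi\;d\mu\;y\,dy .
$$
The occupation density of $B$ before $\zeta$ is $\min(y,T)$. So the right-hand side is bounded in absolute value by $4\sup_T\E\int_0^\zeta|\nabla\phi|\,|\partial_y\vec\phi|(Z_t,B_t)\,dt$. Since $V$ is convex,
$$
(\LL+\partial_y^2)\phi^2\ge2|\nabla\phi|^2,\qquad(\LL+\partial_y^2)|\vec\phi|^2\ge2|\partial_y\vec\phi|^2 .
$$
Let $\sigma_0=0$. Let $\sigma_{i+1}$ be the first time at which $f^*_t$ or $F^*_t$ reaches twice its value at $\sigma_i$, or $\zeta$ if this does not happen. Along the path, $|\phi|\le f_t$ and $|\vec\phi|\le F_t$. By It\^o's formula and the Cauchy--Schwarz inequality,
$$
\E\bigg(\int_{\sigma_i}^{\sigma_{i+1}}|\nabla\phi|\,|\partial_y\vec\phi|\,dt\,\Big|\,\mathcal F_{\sigma_i}\bigg)\,\le\,2f^*_{\sigma_i}F^*_{\sigma_i}\one_{\{\sigma_i<\zeta\}}.
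$$
The nonzero terms on the right at least double at each step, so their sum is at most $4f^*F^*$. Hence
$$
\bigg|\int\cR f\cdot F\,d\mu\bigg|\,\le\,16\,\sup_T\,\E(f^*F^*).
$$
Write $f^*F^*=(f^*H^{\beta/2})(F^*H^{-\beta/2})$ and use \eqref{eq.doob} with $r=2$. This bounds $\cR$ on $\LL^2(\rho^\beta\mu)$ for both signs of $\beta$, hence also $\cR^*$ by duality. H\"older's and Doob's inequalities give the $\LL^q(\mu)$ bounds.
\end{proof}

\section{Regularization at a variable time}\label{sec.4}

Let $\delta\in(0,1)$. Choose a smooth probability density $\kappa$ on $(0,\infty)$, supported in $[A^{-1},A]$ for some $A=A(\delta)\ge2$, such that
\begin{equation}\label{eq.kappa}
\int_0^\infty\sqrt v\,\kappa\,dv\le2,\qquad\int_0^\infty\sqrt v\,|\kappa+\kappa'|\,dv\le\delta .
\end{equation}
It suffices to cut off $e^{-v}$ near $0$ and $\infty$ and to normalize.

Throughout this section $N\ge N_0(p,\delta)$ is large, and $\rho$ is an $N^{-6}$-Lipschitz function bounded below by a positive constant. Put $\ell=N^5\rho$ and $k_u=\frac{u}{\ell^2}\,\kappa(\frac u{\ell^2})$, so that $\int_0^\infty k_u(x)\frac{du}u=1$ for every $x$. For admissible $h$, write $h_u=P_uh$ and define
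$$
Sh=\int_0^\infty k_u\,h_u\,\frac{du}u,\qquad\hn h=\int_0^\infty k_u\,\nabla h_u\,\frac{du}u,\qquad h^\flat=h-Sh .
$$
With each time $u$ we associate the length $r=r_u=N^{-5}\sqrt u$ and the sets
$$
\Omega_u^j\,=\,\big\{A^{-j}\le u/\ell^2\le A^j\big\},\qquad j=1,\ldots,5 .
$$
On these sets $\rho\approx_\delta r$. For $N$ large, the $N^2r$-neighbourhood of $\Omega_u^j$ lies in $\Omega_u^{j+1}$ when $j\le4$. The function $k_u$ is supported in $\Omega^1_u$, and $|\nabla k_u|\lesssim_\delta1/(N\sqrt u)$.

The first statement says that $S$ is almost symmetric for the Dirichlet form. This is why $\kappa$ is taken close to the kernel of the resolvent.

\begin{proposition}\label{prop.symmetry}
For admissible $h$ and $h'$,
\begin{equation}\label{eq.basic}
|h^\flat|\le6N^5\rho\,g_h,\qquad|\hn h|\le g_h,\qquad|\nabla Sh-\hn h|\le\delta\,g_h
\end{equation}
almost everywhere, and
\begin{equation}\label{eq.symmetry}
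\bigg|\int\nabla h\cdot\nabla Sh'\,d\mu-\int\nabla Sh\cdot\nabla h'\,d\mu\bigg|\,\lesssim\,\delta\int g_h\,g_{h'}\,d\mu .
\end{equation}
\end{proposition}

\begin{proof}
The first two bounds follow from \eqref{eq.lusin}, \eqref{eq.kappa} and \eqref{eq.harnack}. For the third, $\nabla Sh-\hn h=\int\nabla k_u\,(h_u-h)\frac{du}u$, which is $O_\delta(g_h/N)$. Next, integration by parts in time gives
$$
\int_0^\infty k_u\,\LL h_u\,\frac{du}u\,=\,-\frac1{\ell^2}\int_0^\infty\kappa'(v)\,(h_{v\ell^2}-h)\,dv\,=\,-\frac{h^\flat}{\ell^2}+O\Big(\frac{\delta g_h}\ell\Big),
$$
by \eqref{eq.lusin} and \eqref{eq.kappa}. Also $\int\nabla k_u\cdot\nabla h_u\frac{du}u=O_\delta(g_h/N\ell)$. Hence $\mathrm{div}_\mu\hn h=-h^\flat/\ell^2+O(\delta g_h/\ell)$.

The difference in \eqref{eq.symmetry} equals $\int\nabla h^\flat\cdot\nabla Sh'\,d\mu-\int\nabla Sh\cdot\nabla h'^\flat\,d\mu$. In the first integral, replace $\nabla Sh'$ by $\hn h'$ and integrate by parts. Since $|\nabla h^\flat|\le3g_h$ and $|h^\flat|\le6\ell g_h$, the result is
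$$
\int\frac{h^\flat h'^\flat}{\ell^2}\,d\mu+O\Big(\delta\int g_hg_{h'}\,d\mu\Big).
$$
This expression is symmetric in $h$ and $h'$, which proves \eqref{eq.symmetry}.
\end{proof}

The next two statements express that $Sh$ is almost affine at the scale $\rho$. They involve the restricted maximal function
$$
\bar g_h(x)\,=\,\sup\big\{(P_u|\nabla h|^b(x))^{1/b}\,;\,u\text{ such that }x\in\Omega_u^5\big\}\,\le\,g_h(x).
$$

\begin{proposition}\label{prop.taylor}
For admissible $h$ there is a function $e_h\ge0$ such that, for almost every $x$ and every $y$ with $|y-x|\le\rho(x)$,
$$
\big|Sh(y)-Sh(x)-\hn h(x)\cdot(y-x)\big|\,\le\,|y-x|\,\big[e_h(x)+\delta g_h(x)\big],
$$
and such that $\int e_h^2\rho^\beta d\mu\lesssim_\delta N^{-2}\int\bar g_h^2\rho^\beta d\mu$ for $\beta=\pm(p-2)$.
\end{proposition}

\begin{proposition}\label{prop.monotone}
Let $\xi,\xi'$ be vector fields bounded by $3\rho$, let $\gamma$ be a function with values in $[0,1]$, and let $0<\tau\le1$. Assume that for almost every $x$ and every $z$ with $|z-x|\le N\rho(x)$,
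\begin{equation}\label{eq.almostmonotone}
\big(\xi(z)-\xi'(x)\big)\cdot(x-z)\,\le\,2|x-z|^2+\tau^2\rho(x)^2+7\rho(x)|x-z|\,\big[\gamma(x)+\gamma(z)\big].
\end{equation}
Then, for admissible $h$,
$$
\int\hn h\cdot(\xi-\xi')\,d\mu\,\lesssim_\delta\bigg(\int g_h^2\rho^{2-p}d\mu\bigg)^{1/2}\bigg(\int(\tau^2+\gamma)\rho^p\,d\mu\bigg)^{1/2}.
$$
\end{proposition}

For the Gaussian measure, Proposition~\ref{prop.taylor} follows from a pointwise bound on $\nabla^2h_u$. For a general log-concave measure we use only integral bounds, and move along gradient lines. Two preliminary estimates serve both proofs. Put $m_u=|\nabla h_u|$ and $q_u=|\LL h_u|+|\nabla^2h_u|$, with the Hilbert--Schmidt norm.

\medskip
\noindent\textbf{Energy estimates.}
Let $\chi_u=\chi(u/\ell^2)$, where $\chi$ is a smooth cut-off equal to $1$ on $[A^{-3},A^3]$ and supported in $[A^{-4},A^4]$. Let $\lambda=N^{-4}$ and
$$
d_u=P_{\lambda u}m_{(1-\lambda)u}-m_u,
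$$
which is non-negative by \eqref{eq.harnack}. We claim that, for $\beta=\pm(p-2)$,
\begin{equation}\label{eq.energy}
\int_0^\infty r^\beta\int\chi_u^2\,\big(u\,q_u^2+N^4d_u^2\big)\,d\mu\,\frac{du}u\;\lesssim_\delta\;\int\bar g_h^2\,\rho^\beta d\mu .
\end{equation}

Bochner's formula gives $\partial_um_u^2\le\LL m_u^2-2|\nabla^2h_u|^2$. We also have $\partial_um_u^2=2\nabla h_u\cdot\nabla\LL h_u$. Integrating each of these by parts against $\chi_u^2$ shows that both $\int\chi_u^2|\nabla^2h_u|^2d\mu$ and $\int\chi_u^2(\LL h_u)^2d\mu$ are at most
$$
-\int\chi_u^2\,\partial_um_u^2\,d\mu+4\int|\nabla\chi_u|^2m_u^2\,d\mu .
$$
Multiply by $r^\beta$ and integrate by parts in $u$. The functions $|\partial_u(r^\beta\chi_u^2)|$ and $r^\beta|\nabla\chi_u|^2$ are $O_\delta(r^\beta/u)$. They are supported in $\Omega^4_u$, where $m_u\le\bar g_h$. This gives the bound for $q_u$.

For $d_u$, note that $d_u^2\le(P_{\lambda u}m_{(1-\lambda)u})^2-m_u^2$, and that for any $f\in\LL^2(\mu)$,
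$$
\frac d{ds}\int\chi_u^2(P_sf)^2d\mu\,\le\,2\int|\nabla\chi_u|^2(P_sf)^2d\mu .
$$
For $0\le s\le\lambda u$ we have $P_sm_{(1-\lambda)u}\le\bar g_h$ on $\Omega_u^4$. Therefore
$$
\int\chi_u^2d_u^2\,d\mu\,\le\int\chi_u^2\big(m_{(1-\lambda)u}^2-m_u^2\big)d\mu+O_\delta\Big(\lambda\int_{\Omega^4_u}\bar g_h^2\,d\mu\Big).
$$
Integrate against $r^\beta\frac{du}u$, and change $u$ into $u/(1-\lambda)$ in the term containing $m_{(1-\lambda)u}$. This changes the weight $r^\beta\chi_u^2$ by $O_\delta(\lambda r^\beta\one_{\Omega_u^5})$, and \eqref{eq.energy} follows.

\medskip
\noindent\textbf{Gradient lines.}
Fix $u$ and a length $R>0$, and drop the index $u$ from $m$ and $q$. Let $\Phi_s$ be the flow of the unit vector field $\mathbf e=\nabla h_u/m$ on $\{m>0\}$. Starting from $x$, follow it until time $R$, or until $\int_0^sq(\Phi_{s'}x)\,ds'$ reaches $m(x)/2$ if this happens first. Let $\alpha^+(x)\le m(x)/2$ be the final value of this integral, with $\alpha^+(x)=0$ if $m(x)=0$.

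Up to the stopping time, $m\ge m(x)/2$ along the line, so the flow is well defined. Let $J_s$ be its Jacobian with respect to $\mu$. Since $|\mathrm{div}_\mu\mathbf e|\le q/m$, we have up to the stopping time
\begin{equation}\label{eq.flow}
\begin{gathered}
|\nabla h_u(\Phi_sx)-\nabla h_u(x)|\le\alpha^+(x),\qquad|\Phi_sx-x-s\,\mathbf e(x)|\le\frac{2s\,\alpha^+(x)}{m(x)},\\
|\log J_s(x)|\le\frac{2\alpha^+(x)}{m(x)}\le1 .
\end{gathered}
\end{equation}
Define $\alpha^-$ in the same way from $-h_u$, and let $\alpha=\alpha^++\alpha^-$. The flow is injective, and its Jacobian is at least $1/e$. Hence the Cauchy--Schwarz inequality and a change of variables give
\begin{equation}\label{eq.alpha}
\int_{\Omega_u^2}\alpha^2\,d\mu\,\lesssim\,R^2\int\chi_u^2\,q_u^2\,d\mu\qquad\text{if }R\le N^2r .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop.taylor}]
We quantify the classical fact that a Lipschitz function is differentiable at a point where a directional derivative attains the Lipschitz constant \cite{F84}. Take $R=N\sqrt A\,r$. Let $x\in\Omega_u^1$, so that $N\rho(x)\le R$, and let $\Lambda$ be the supremum of $m_u$ on the ball of radius $R$ around $x$. We have $m_u\le P_{\lambda u}m_{(1-\lambda)u}$ and $\sqrt{\lambda u}=N^3r$. So \eqref{eq.increment} gives
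\begin{equation}\label{eq.Lambda}
\Lambda-m\,\le\,d_u+O_\delta(N^{-2}\bar g_h),
\end{equation}
where, here and below, functions without an argument are evaluated at $x$.

Let $0<|y-x|\le\rho(x)$ and $s=N|y-x|$. Suppose first that $\alpha^+<m/2$. Then \eqref{eq.flow} applies to $z=\Phi_sx$, and $h_u(z)-h_u(x)\ge s(m-\alpha^+)$. Moreover
$$
h_u(z)-h_u(y)\,\le\,\Lambda|z-y|\,\le\,m\,|s\mathbf e-(y-x)|+2s\alpha^++2s(\Lambda-m),
$$
and $|s\mathbf e-(y-x)|\le s-\mathbf e\cdot(y-x)+\frac{|y-x|^2}{2s}$. Subtracting,
$$
h_u(y)-h_u(x)-\nabla h_u(x)\cdot(y-x)\,\ge\,-|y-x|\Big(3N\alpha^++2N(\Lambda-m)+\frac m{2N}\Big).
$$
If instead $\alpha^+=m/2$, the same bound holds, because the left-hand side is at least $-(\Lambda+m)|y-x|$. Apply this also to $-h_u$, and use \eqref{eq.Lambda}. The absolute value of the left-hand side is then at most $|y-x|\,e_u(x)$, where
$$
e_u\,\lesssim_\delta\,N\alpha+Nd_u+N^{-1}\bar g_h .
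$$
Put $e_h=\int k_ue_u\frac{du}u$. Since $NR=\sqrt{Au}/N^3$, the required bound on $e_h$ follows from Jensen's inequality, \eqref{eq.alpha} and \eqref{eq.energy}. Finally,
$$
Sh(y)-Sh(x)=\int_0^\infty k_u(x)\big[h_u(y)-h_u(x)\big]\frac{du}u+\int_0^\infty\big[k_u(y)-k_u(x)\big]\big[h_u(y)-h(x)\big]\frac{du}u .
$$
In the last integral only times with $x\in\Omega^2_u$ contribute. For these, $|h_u(y)-h(x)|\lesssim\sqrt u\,g_h(x)$ by \eqref{eq.segment} and \eqref{eq.lusin}. This integral is thus $O_\delta(|y-x|\,g_h(x)/N)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.monotone}]
Fix $u$ and take this time $R=\tau r$. Let $\Gamma=\{\alpha^+<m/2\}$ and $\Phi=\Phi_R$. Outside $\Gamma$ we have $m\le2\alpha^+$. Outside $\Phi(\Gamma)$ we have $m\le4\alpha^-$. Indeed, if $\alpha^-(x)<m(x)/4$, the backward line from $x$ reaches at time $R$ a point $z$ with $m(z)\ge\frac34m(x)$, and then $z\in\Gamma$.

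For $z\in\Gamma$, put $\mathbf v(z)=m(z)(\Phi z-z)/R$. By \eqref{eq.flow} and the bound on $\nabla k_u$,
$$
|\nabla h_u(z)-\mathbf v(z)|+|J_R(z)\nabla h_u(\Phi z)-\mathbf v(z)|\lesssim\alpha^+(z),\qquad|k_u(\Phi z)-k_u(z)|\lesssim_\delta\tau .
$$
Change variables by $x=\Phi z$ in the term containing $\xi'$. This gives
$$
\int k_u\nabla h_u\cdot(\xi-\xi')\,d\mu=\int_\Gamma k_u(z)\,\mathbf v(z)\cdot\big[\xi(z)-\xi'(\Phi z)\big]d\mu(z)+O_\delta\Big(r\int_{\Omega^2_u}(\alpha+\tau m)\,d\mu\Big).
$$
By \eqref{eq.almostmonotone}, the scalar product in the main term is bounded above by $C_\delta\,r\,m(z)[\tau+\gamma(z)+\gamma(\Phi z)]$. Changing variables back in the term with $\gamma(\Phi z)$,
$$
\int k_u\nabla h_u\cdot(\xi-\xi')\,d\mu\,\lesssim_\delta\,r\int_{\Omega^2_u}\big[\alpha+(\tau+\gamma)\,g_h\big]d\mu .
$$
Integrate against $\frac{du}u$ and apply the Cauchy--Schwarz inequality, writing $r=r^{p/2}r^{1-p/2}$. The result follows, since by \eqref{eq.alpha} and \eqref{eq.energy},
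\[
\int_0^\infty r^{2-p}\int_{\Omega^2_u}\alpha^2d\mu\,\frac{du}u\,\lesssim_\delta\,\tau^2\int g_h^2\rho^{2-p}d\mu .\qedhere
\]
\end{proof}

\section{Mass transportation bounds}\label{sec.5}

We deduce Theorem~\ref{thm.main} from the following statement. It says that a coupling of $\mu$ with itself which is almost cyclically monotone is close to the identity.

\begin{proposition}\label{prop.core}
Let $X$ and $X'$ both have law $\mu$, let $U=X'-X$, and let $\omega\ge0$ be a random variable. Let $\psi:\R^d\to\R$ have a Lipschitz gradient, with $\psi+|x|^2$ convex. Assume that almost surely
\begin{gather}
|\nabla\psi(X)|\,\le\,2|U|+\omega,\label{eq.H1}\\
\psi(z)\,\ge\,\psi(X)+U\cdot(z-X)-\tfrac34|z-X|^2-\omega^2\qquad\text{for all }z\in\R^d.\label{eq.H2}
\end{gather}
Then ${\|U\|}_p\lesssim{\|\omega\|}_p$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
By the gluing lemma, there are $X,X'$ of law $\mu$ such that $D=|X-Y|+|X'-Y'|$ satisfies ${\|D\|}_p\le\W_p(\nu,\mu)+\W_p(\nu',\mu)$. Put $U=X'-X$ and $U_0=Y'-Y$, so that $|U-U_0|\le D$. Let $Y'\in\partial\varphi(Y)$. For $0<\theta\le\frac1{10}$, consider the Hopf--Lax regularization of the Kantorovich potential,
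$$
\psi(x)\,=\,\inf_y\Big[\varphi(y)+\frac{|x-(1-\theta)y|^2}{2\theta(1-\theta)}\Big]-\frac{|x|^2}{2(1-\theta)} .
$$
The infimum is the Moreau envelope of a convex function. Hence $\psi$ is of class $C^1$ and $-\frac1{1-\theta}\le\nabla^2\psi\le\frac1\theta$. At the point $Y_\theta=Y+\theta U_0$ the infimum is attained at $y=Y$, and so $\nabla\psi(Y_\theta)=U_0$.

Let $s=|X-Y_\theta|\le\theta|U|+2D$. Then $|\nabla\psi(X)|\le|U_0|+s/\theta\le2|U|+3D/\theta$. Expanding at $Y_\theta$ with the two Hessian bounds,
$$
\psi(z)-\psi(X)\,\ge\,U_0\cdot(z-X)-\frac59\,|z-Y_\theta|^2-\frac{s^2}{2\theta} .
$$
Use $|z-Y_\theta|^2\le\frac65|z-X|^2+6s^2$ and $D|z-X|\le\frac1{12}|z-X|^2+3D^2$. The right-hand side is then at least
$$
U\cdot(z-X)-\tfrac34|z-X|^2-2\theta|U|^2-9D^2/\theta .
$$
Thus \eqref{eq.H1} and \eqref{eq.H2} hold with $\omega=2\sqrt\theta\,|U|+3D/\theta$. Proposition~\ref{prop.core} yields
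$$
{\|U\|}_p\,\lesssim\,\sqrt\theta\,{\|U\|}_p+{\|D\|}_p/\theta .
$$
As ${\|U\|}_p$ is finite, a small $\theta=\theta(p)$ gives ${\|U\|}_p\lesssim{\|D\|}_p$. Hence ${\|U_0\|}_p\lesssim{\|D\|}_p$.
\end{proof}

\section{Proof of Proposition~\ref{prop.core}}\label{sec.6}

We choose parameters $\delta,N,\eps,\eta,\tau,c$ in this order, each depending only on $p$ and on the previous ones. All of them are small except $N$. We suppose that ${\|U\|}_p>0$ and
\begin{equation}\label{eq.contra}
{\|\omega\|}_p\,\le\,c\,{\|U\|}_p,
\end{equation}
and derive a contradiction. Note that ${\|\nabla\psi\|}_p\le3{\|U\|}_p$ by \eqref{eq.H1}. The choice $z=X'$ in \eqref{eq.H2} gives
\begin{equation}\label{eq.gain}
\tfrac14|U|^2\,\le\,\psi(X')-\psi(X)+\omega^2 .
\end{equation}

\noindent\textbf{Choice of the radius.}
Let $r_*(y)$ be the supremum of the $s>0$ such that $P_{s^2}|\nabla\psi|^b(y)>(\eta s)^b$, or $0$ if there is none. Set
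$$
\rho_0(x)\,=\,{\|U\|}_p+\sup_y\Big(\frac{r_*(y)}\eps-\frac{|x-y|}{2N^6}\Big).
$$
If this supremum exceeds $\lambda>0$, there are $y$ and $s>\eps\lambda$ with $|x-y|\le2N^6s/\eps$ and $P_{s^2}|\nabla\psi|^b(y)>(\eta s)^b$. The Harnack inequality \eqref{eq.harnack} then gives $\lambda\lesssim_{N,\eps,\eta}M_{b^2}|\nabla\psi|(x)$. Since $b^2<p$, the maximal inequality shows that ${\|\rho_0\|}_p\lesssim_{N,\eps,\eta}{\|U\|}_p$. In particular $\rho_0$ is finite, and it is $\frac12N^{-6}$-Lipschitz.

Let $C_0=C_0(p)\ge1$ bound the norm of $\cT$ on $\LL^p(\mu)$. Following the iteration of Rubio de Francia (cf.~\cite{GR85}), put
$$
\rho=\sum_{j\ge0}(2C_0)^{-j}\,\cT^j\rho_0 .
$$
Then $\rho$ is $N^{-6}$-Lipschitz, $\rho\ge{\|U\|}_p$ and ${\|\rho\|}_p\le2{\|\rho_0\|}_p$. Moreover $\cT\rho\le2C_0\rho$, so that \emph{Proposition~\ref{prop.weighted} applies with constants depending only on $p$}. Since $\eps\rho>r_*$,
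\begin{equation}\label{eq.radius}
\big(P_u|\nabla\psi|^b(x)\big)^{1/b}\,\le\,\eta\sqrt u\qquad\text{whenever }\sqrt u\ge\eps\rho(x).
\end{equation}

Set $w=\rho^{p-2}$, $\Theta(x,s)=s^2(\rho(x)+s)^{p-2}$ and
$$
\cE\,=\,\E\,\Theta(X,|U|)\in(0,\infty).
$$
Thus $\Theta\approx ws^2$ for $s\le\rho$, and $\Theta\approx s^p$ for $s\ge\rho$. If $p\ge2$, then ${\|U\|}_p^p\le\cE$. If $p<2$, H\"older's inequality gives ${\|U\|}_p^p\le\cE^{p/2}\,{\|\rho(X)+|U|\|}_p^{p(1-p/2)}$. In both cases
$$
{\|U\|}_p^p\,\le\,{\|\rho\|}_p^p\,\lesssim_{N,\eps,\eta}\,\cE .
$$
We may therefore choose $\tau$, and then $c$ in \eqref{eq.contra}, so that
\begin{equation}\label{eq.tau}
\tau^2{\|\rho\|}_p^p\le\eps^p\cE,\qquad{\|\omega/\tau\|}_p^p\le\eps^p\cE .
\end{equation}
Since $\Theta(X,\omega)\lesssim\tau^2\rho(X)^p+(\omega/\tau)^p$, it follows from \eqref{eq.H1} that $\int\Theta(\cdot,|\nabla\psi|)\,d\mu\lesssim\cE$. Hence
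\begin{equation}\label{eq.gpsi}
\int\Theta(\cdot,g_\psi)\,d\mu\,\lesssim\,\cE .
\end{equation}
For $p\ge2$, this follows from $\Theta\approx ws^2+s^p$ and the bounds of Proposition~\ref{prop.weighted} on $\LL^2(w\mu)$ and $\LL^p(\mu)$. For $p<2$ we have $\Theta\approx\min(ws^2,s^p)$. We then apply these two bounds respectively to the restrictions of $\nabla\psi$ to $\{|\nabla\psi|\le\rho\}$ and to its complement.

\medskip
\noindent\textbf{The exceptional event.}
Let
$$
\cA=\big\{|U|\le\rho(X),\ \omega\le\tau\rho(X)\big\},\qquad K=|U|+\omega/\tau .
$$
On $\cA$ we have $\rho(X')\approx\rho(X)$. On $\cA^c$, both $\rho(X)$ and $\rho(X')$ are at most $2K$. We claim that
\begin{equation}\label{eq.exceptional}
\E(K^p;\cA^c)\,\lesssim\,\eps^p\cE .
\end{equation}

The part where $\omega/\tau\ge|U|/4$ is covered by \eqref{eq.tau}. On the rest of $\cA^c$ we have $K\le2|U|$, $\rho(X)<|U|$ and $\rho(X')\le2|U|$, while \eqref{eq.gain} gives $\frac3{16}|U|^2\le\psi(X')-\psi(X)$. Compare $\psi$ with $P_u\psi$ for $\sqrt u=\eps|U|$. By \eqref{eq.lusin}, \eqref{eq.segment} and \eqref{eq.radius},
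$$
\tfrac3{16}|U|^2\,\le\,3\eps|U|\,\big[g_\psi(X)+g_\psi(X')\big]+e^{C/\eps^2}\eta\,\eps\,|U|^2 .
$$
Take $\eps\le\frac1{100}$ and $\eta=\min(N^{-5},e^{-C/\eps^2})$. Then $|U|\le48\,\eps\,g_\psi$ at one of the points $X,X'$. At that point $g_\psi\ge2|U|\ge\rho$, so that $|U|^p\lesssim\eps^p\,\Theta(\cdot,g_\psi)$. Both points have law $\mu$, and \eqref{eq.exceptional} follows from \eqref{eq.gpsi}.

\medskip
\noindent\textbf{The test function.}
Let $\bar U(x)=\E(U\one_\cA\,|\,X=x)$ and $F=w\bar U$. Let $G$ be an admissible function with $\nabla G=\cR\cR^*F$. We have $\int|F|^2w^{-1}d\mu\lesssim\cE$ and $|F|\le\rho^{p-1}$. For $p<2$, the latter bound implies $|F|^{p'}\le|F|^2w^{-1}$. By Proposition~\ref{prop.weighted},
\begin{equation}\label{eq.gG}
\int g_G^2\,w^{-1}d\mu\lesssim\cE,\qquad\text{and}\qquad\int g_G^{p'}d\mu\lesssim\cE\quad\text{if }p<2 .
\end{equation}
With $\eps'=\eps^{\min(1,p-1)}$, the errors below are controlled by the following four bounds:
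\begin{gather}
\E\big(w(X)|U|\,[g_\psi(X)+g_\psi(X')];\cA\big)\lesssim\cE,\qquad\int g_G\,g_\psi\,d\mu\lesssim\cE,\label{eq.errors1}\\
\E\big(K^{p-1}[g_\psi(X)+g_\psi(X')];\cA^c\big)\lesssim\eps'\cE,\qquad\E\big(K[g_G(X)+g_G(X')];\cA^c\big)\lesssim\eps'\cE.\label{eq.errors2}
\end{gather}
The first follows from \eqref{eq.gpsi} and the inequality $wsg\lesssim ws^2+\Theta(\cdot,g)$, valid for $s\le\rho$ and $g\ge0$. The second follows from \eqref{eq.gpsi} and \eqref{eq.gG} by the Cauchy--Schwarz inequality, except that when $p<2$ we use H\"older's inequality on $\{g_\psi>\rho\}$. The third follows from $g\lesssim\rho+\Theta(\cdot,g)^{1/p}$, H\"older's inequality and \eqref{eq.exceptional}. For the fourth, combine \eqref{eq.exceptional} with the $\LL^{p'}$ bound in \eqref{eq.gG} if $p<2$. If $p\ge2$, use the weighted bound in \eqref{eq.gG} and the fact that $K^2[w(X)+w(X')]\lesssim K^p$ on $\cA^c$.

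Now multiply \eqref{eq.gain} by $w(X)\one_\cA$ and write $\psi=\psi^\flat+S\psi$. By \eqref{eq.tau} and \eqref{eq.exceptional},
\begin{equation}\label{eq.split}
\cE\,\lesssim\,\eps^p\cE+|I_1|+\max(I_2,0),
\end{equation}
where
$$
I_1=\E\big(w(X)[\psi^\flat(X')-\psi^\flat(X)];\cA\big),\qquad I_2=\E\big(w(X)[S\psi(X')-S\psi(X)];\cA\big).
$$

\noindent\textbf{Study of $I_1$.}
Since $X$ and $X'$ have the same law, $(w\psi^\flat)(X')-(w\psi^\flat)(X)$ has mean zero. Hence
$$
I_1=\E\big([w(X)-w(X')]\,\psi^\flat(X');\cA\big)-\E\big((w\psi^\flat)(X')-(w\psi^\flat)(X);\cA^c\big).
$$
On $\cA$ we have $|w(X)-w(X')|\lesssim N^{-6}w(X)|U|/\rho(X)$. Also $|\psi^\flat|\le6N^5\rho\,g_\psi$ by \eqref{eq.basic}. So \eqref{eq.errors1} and \eqref{eq.errors2} give
\begin{equation}\label{eq.I1}
|I_1|\,\lesssim\,\big(N^{-1}+N^5\eps'\big)\,\cE .
\end{equation}

\noindent\textbf{Study of $I_2$.}
By \eqref{eq.radius} and $\eta\le N^{-5}$, we have $\bar g_\psi\lesssim_\delta\min(g_\psi,\rho)$. Thus $w\,\bar g_\psi^2\lesssim_\delta\Theta(\cdot,g_\psi)$. By Proposition~\ref{prop.taylor}, \eqref{eq.gpsi} and \eqref{eq.gG}, we can take $N\ge1/\delta$ so large, in terms of $p$ and $\delta$ only, that
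\begin{equation}\label{eq.e}
\int e_\psi^2\,w\,d\mu\le\delta^2\cE,\qquad\int e_G^2\,w^{-1}d\mu\le\delta^2\cE .
\end{equation}
Apply Proposition~\ref{prop.taylor} to $\psi$ on the event $\cA$. With \eqref{eq.e}, \eqref{eq.basic} and \eqref{eq.errors1}, this gives
$$
I_2=\int F\cdot\nabla S\psi\,d\mu+O(\delta\cE).
$$
Since $\nabla S\psi$ is a gradient, $F$ may be replaced here by its projection $\nabla G$. Proposition~\ref{prop.symmetry} and \eqref{eq.errors1} then yield
\begin{equation}\label{eq.I2a}
I_2\,=\int\hn G\cdot\nabla\psi\,d\mu+O(\delta\cE).
\end{equation}

We next replace $\nabla\psi$ by $\bar U$. Let $\xi=\nabla\psi\,\one_{\{|\nabla\psi|\le3\rho\}}$ and $\gamma(x)=\PP(\cA^c\,|\,X=x)$. By \eqref{eq.H1}, $|\nabla\psi(X)|\le3\rho(X)$ on $\cA$, and $|\nabla\psi(X)|\le2K$ always. So we may take $\gamma=1$ on $\{\xi\ne\nabla\psi\}$, and \eqref{eq.errors2} gives
$$
\int|\hn G|\,|\nabla\psi-\xi|\,d\mu\lesssim\eps'\cE .
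$$
By semiconvexity, $\psi(X)\ge\psi(z)+\nabla\psi(z)\cdot(X-z)-|X-z|^2$. Adding this to \eqref{eq.H2},
$$
\big(\nabla\psi(z)-U\big)\cdot(X-z)\,\le\,2|X-z|^2+\omega^2\qquad\text{for all }z .
$$
Let $|z-X|\le N\rho(X)$. Use this inequality when $\cA$ occurs and $\xi(z)=\nabla\psi(z)$, and use $|\xi(z)-U\one_\cA|\le7\rho(X)$ otherwise. Conditioning on $X=x$, we obtain \eqref{eq.almostmonotone} with $\xi'=\bar U$. Moreover $\int(\tau^2+\gamma)\rho^pd\mu\lesssim\eps^p\cE$ by \eqref{eq.tau} and \eqref{eq.exceptional}, and $\eps^{p/2}\le\eps'$. Proposition~\ref{prop.monotone} and \eqref{eq.gG} therefore give
\begin{equation}\label{eq.I2b}
\int\hn G\cdot\nabla\psi\,d\mu\,\le\,\E\big(\hn G(X)\cdot U;\cA\big)+O_\delta(\eps'\cE).
\end{equation}

Finally, apply Proposition~\ref{prop.taylor} to $G$, with \eqref{eq.e} and \eqref{eq.gG}. Using once more that $X$ and $X'$ have the same law,
\begin{align*}
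\E\big(\hn G(X)\cdot U;\cA\big)&=\E\big(SG(X')-SG(X);\cA\big)+O(\delta\cE)\\
&=-\E\big(SG(X')-SG(X);\cA^c\big)+O(\delta\cE).
\end{align*}
On $\cA^c$, \eqref{eq.lusin} and \eqref{eq.basic} give $|SG(X')-SG(X)|\lesssim N^5K[g_G(X)+g_G(X')]$. By \eqref{eq.errors2}, the last expectation is $O(N^5\eps'\cE)$. Together with \eqref{eq.I2a} and \eqref{eq.I2b},
\begin{equation}\label{eq.I2}
I_2\,\le\,O(\delta\cE)+O_\delta(N^5\eps'\cE).
\end{equation}

\medskip
Inserting \eqref{eq.I1} and \eqref{eq.I2} into \eqref{eq.split}, we reach
$$
\cE\,\le\,\big(C\delta+C_\delta N^5\eps'\big)\,\cE,
$$
where $C$ depends only on $p$, and $C_\delta$ only on $p$ and $\delta$. Choose $\delta$ with $C\delta\le\frac14$, then $N$ as required above, then $\eps$ with $C_\delta N^5\eps'\le\frac14$. This contradicts $0<\cE<\infty$. Hence \eqref{eq.contra} fails for the resulting $c=c(p)$. Proposition~\ref{prop.core} is proved, and with it Theorems~\ref{thm.main}, \ref{thm.brenier} and~\ref{thm.matching}.

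\section{The cases $p=1$ and $p=\infty$}\label{sec.7}

We check that the range of exponents cannot be enlarged. Let $\mu$ be uniform on a square in the plane, and let $h,k$ be smooth with compact support inside the square. For small $s$, the map $x+s\nabla h(x)$ is the gradient of a convex function. Call $\nu$ the image of $\mu$ under this map.

With $\nabla^\perp k=(-\partial_2k,\partial_1k)$, the flow of $-\nabla^\perp k$ preserves $\mu$. Hence
$$
\W_p(\mu,\nu)\,\le\,s\,{\|\nabla h+\nabla^\perp k\|}_p+O(s^2).
$$
As $s\to0$, the inequality of Theorem~\ref{thm.brenier} becomes ${\|\nabla h\|}_p\le C_p{\|\nabla h+\nabla^\perp k\|}_p$. For $f=h+ik$ we have $|\nabla h+\nabla^\perp k|=2|\bar\partial f|$. Applying the bound to $f$ and $if$, and rescaling, we get
$$
{\|\nabla f\|}_p\,\lesssim\,{\|\bar\partial f\|}_p
$$
for all smooth compactly supported $f:\mathbb C\to\mathbb C$. This is false for $p=1$, as is seen by mollifying $1/z$ and cutting it off. It is false for $p=\infty$, as is seen by cutting off $z\log(|z|^2+\eps)$. Since a planar log-concave measure is also log-concave in $\R^d$, Theorem~\ref{thm.main} fails at both endpoints for every $d\ge2$.

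Some assumption on $\mu$ is also needed. In $\R^n$, let $x_0=0$ and let $x_i$ be the sum of the first $i$ basis vectors, so that $|x_i-x_j|^2=|i-j|$. Let $\mu=\nu$ be uniform on $x_0,\ldots,x_{n-1}$, and let $\nu'$ be uniform on $x_1,\ldots,x_n$. The shift $x_i\mapsto x_{i+1}$ shows that $\W_p(\mu,\nu')\le1$. The coupling which sends $x_0$ to $x_n$ and fixes the other points is optimal for the quadratic cost. Its $p$-cost is $n^{p/2-1}$, which is unbounded for $p>2$.

We do not know whether Theorem~\ref{thm.main} extends to weighted Riemannian manifolds under the curvature condition $CD(0,\infty)$, or whether it has an analogue for the minimizers of non-quadratic costs.

\end{document}
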